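\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\sB}{\sigma_{\mathrm{BBP}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}

\begin{document}
\title{A Gumbel Law for the Convergence Radius\\ of the Null-Space SVD Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the perturbation series of the SVD null-space estimator
converges for a large $m\times\tau$ matrix. Li, Cohen and Puzis describe its
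radius through a complex exceptional point, and in one small example they find
a radius well below the BBP threshold. We ask how large this deficit is and
how it is distributed. For Gaussian noise, a signal of any fixed rank, and
$m/\tau\to c\in(0,1)$, the relative deficit is asymptotic to
$\{9(1+\sqrt c)^2\log m/(32m)\}^{1/3}$. Its fluctuations are Gumbel, with an
explicit centering that depends on the multiplicity of the weakest spike.
The argument of the dominant exceptional point is asymptotically uniform and
independent of its modulus. The series therefore diverges before the noise
reaches the critical BBP window. With probability tending to one, the
generalization-risk series has exactly the same radius, and discarding any
fixed number of null directions leaves the projector radius exactly unchanged.
\end{abstract}

\section{Contributions}

Let $\rho$ be the Taylor radius of the full null-space projector of
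\cite{lcp}. We prove four results about it.
\begin{enumerate}
\item We find the limit law of $\rho$. With explicit constants $\epsilon$ and
$T$, the variable
\[
 \frac{8}{27\epsilon^2}\log^3\frac{\sB}{\rho}-T
\]
converges to the standard Gumbel distribution (Theorem~\ref{thm:main}).
Equal and unequal spikes are both allowed. The convergence $\rho/\sB\to1$,
left open in \cite{lcp}, is the first-order consequence.

\item We locate the collision that limits the series. Its argument is
asymptotically uniform, and it occurs opposite an interior point of the noise
bulk. The real BBP transition, in contrast, occurs at the upper edge.

\item We show that the generalization risk does not cancel this singularity.
No genericity assumption is needed.

\item We determine the effect of reducing the retained nullity at both
extremes (Theorem~\ref{thm:reduced}). Discarding a fixed number of directions
does not change the radius. Retaining only a fixed number strictly increases
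it.
\end{enumerate}

\section{Problem setting}

Let $Z=HX\in\R^{m\times\tau}$, where $m/\tau\to c\in(0,1)$ and
$H\in\R^{m\times n}$. The rank $n$ and the singular values of $H$ are fixed:
\[
 0<\theta_1=\dots=\theta_p<\theta_{p+1}\le\dots\le\theta_n,
 \qquad 1\le p\le n.
\]
The noise $\cE\in\R^{m\times\tau}$ has independent standard Gaussian entries.
The input $X$ is independent of $\cE$ and satisfies
$XX^T/\tau=I_n+O_P(\tau^{-1/2})$. This covers both Gaussian training and
deterministic signals. Put
\[
 A(s)=(Z+s\cE)(Z+s\cE)^T,\quad B=HH^T,\quad
 M=m-n,\quad N=\tau-n,\quad \kappa=\sqrt{M/N}.
\]
Thus $M$ is the full nullity. For $1\le q\le M$ and small real $s\ne0$, let
$P_q(s)$ project onto the $q$ lowest eigenvectors of $A(s)$. Almost surely it
extends holomorphically to a neighborhood of zero \cite{kato,lcp}. Let
$\rho_q$ be its Taylor radius, and write $\rho=\rho_M$. Let
$\rho_{\mathrm{gen}}$ be the Taylor radius of the generalization risk
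$Ms^2+\tr(BP_M(s))$.

The BBP threshold of the weakest spike is $\sB=\theta_1/\sqrt\kappa$
\cite{bbp,bgn}. The remaining constants are
\begin{equation}\label{eq:constants}
\begin{gathered}
 \epsilon=\frac12\Bigl(\frac1{\sqrt M}+\frac1{\sqrt N}\Bigr),\qquad
 L=\frac23\log\frac1\epsilon,\\
 T=L+\Bigl(\frac p2-\frac56\Bigr)\log L+\log\frac{\sqrt{\pi/3}}{\Gamma(p/2)},
 \qquad \delta=\frac12(\epsilon^2T)^{1/3}.
\end{gathered}
\end{equation}
We often use $m\delta^3\asymp T\sim\frac13\log m$ and
$\delta^{-1}=e^{T+O(\log T)}$. Throughout, \emph{whp} means with probability
tending to one. The positive constants $C$ and $c_0$ do not depend on $m$ and
may change between lines.

\section{Exact reduction to a small eigenvalue problem}

Condition on $X$ and pass to the singular bases of $Z$. Then
\[
 \frac Z{\sqrt N}=\begin{pmatrix}\Theta&0\\0&0\end{pmatrix},\qquad
 \frac\cE{\sqrt N}=\begin{pmatrix}d&a^T\\b&Y\end{pmatrix},\qquad
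 B=\begin{pmatrix}B_0&0\\0&0\end{pmatrix}.
\]
The matrix $B_0$ has eigenvalues $\theta_j^2$, and we may assume that the
diagonal matrix $\Theta$ is within $m^{-2/5}$ of $\diag(\theta_j)$. The block
$Y$ is $M\times N$, and $NYY^T$ is the splitting matrix $W$ of \cite{lcp}.
Let $\mu_1<\dots<\mu_M$ be the eigenvalues of $YY^T$. Define
\[
 \widehat A(s)=\frac{A(s)}{Ns^2},\qquad R=(\lambda-YY^T)^{-1},\qquad
 \widetilde R=(\lambda-Y^TY)^{-1},
\]
\[
 S(\lambda,s)=\begin{pmatrix}
 \lambda(I-a^T\widetilde Ra)&-\Theta/s-d-a^TY^TRb\\
 -\Theta/s-d^T-b^TRYa&I-b^TRb\end{pmatrix}.
\]
We parametrize the exterior of $[(1-\kappa)^2,(1+\kappa)^2]$ by
\[
 \lambda=(1+\kappa w)(1+\kappa/w),\qquad w=\zeta^2,\qquad 0<|\zeta|<1.
\]
Let $D$ be the symmetric $2n\times2n$ matrix with blocks
\begin{gather*}
 D_{11}=(1+w/\kappa)(I-a^T\widetilde Ra)-I,\qquad
 D_{22}=(1+\kappa w)(I-b^TRb)-I,\\
 D_{12}=-\zeta\kappa^{-1/2}(d+a^TY^TRb),
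\end{gather*}
and set
\[
 J=\frac1{\theta_1}\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix},\quad
 K=J^{-1}(I+D),\quad
 \Delta=\diag\Bigl(\frac{\zeta I_n}{\sqrt{\kappa(1+\kappa w)}},
                   \sqrt{1+\kappa w}\,I_n\Bigr).
\]
The matrix $K$ does not depend on $s$.

\begin{prop}[Exact reduction and continuation]\label{prop:exact}
For $s\ne0$ and $\lambda\notin\{0,\mu_1,\dots,\mu_M\}$,
\begin{equation}\label{eq:schur}
\begin{aligned}
 \det(\lambda-\widehat A)&=\det(\lambda-YY^T)\det S,\\
 \tr\bigl(B(\lambda-\widehat A)^{-1}\bigr)&=\tr\bigl(B_0(S^{-1})_{11}\bigr),
\end{aligned}
\end{equation}
the second identity holding when $S$ is invertible. Moreover,
\begin{equation}\label{eq:pencil}
 \boxed{\Delta S\Delta=J\Bigl(K-\frac{\zeta\sB}{s}I\Bigr).}
\end{equation}
Suppose a Jordan contour avoids every $\mu_j$ and avoids
$\spec\widehat A(s)$ for $0<|s|<r$. Then its Riesz projector is holomorphic
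on $|s|<r$. It continues the projector onto those null branches whose $\mu_j$
lie inside the contour.
\end{prop}

\begin{proof}
Put $Z_s=(Z/s+\cE)/\sqrt N$. The matrix
$\left(\begin{smallmatrix}\lambda I&-Z_s\\-Z_s^T&I\end{smallmatrix}\right)$
has determinant $\det(\lambda-\widehat A)$, and the upper left block of its
inverse is $(\lambda-\widehat A)^{-1}$. It has a principal submatrix with
\[
 \begin{pmatrix}\lambda I&-Y\\-Y^T&I\end{pmatrix}^{-1}
 =\begin{pmatrix}R&RY\\Y^TR&\lambda\widetilde R\end{pmatrix},
\]
and the corresponding Schur complement is $S$. This proves \eqref{eq:schur}.
Multiplication gives \eqref{eq:pencil}.

As $s\to0$, we have $s^{2n}\det S\to(-1)^n(\det\Theta)^2$. Hence $M$
eigenvalues of $\widehat A(s)$ tend to the $\mu_j$ and the other $n$ tend to
infinity. The Riesz projector therefore equals the stated projector for small
real $s$. It is holomorphic for $0<|s|<r$, and the identity theorem completes
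the proof.
\end{proof}

\section{Gaussian form of the reduced problem}

From now on write
\[
 \zeta=e^{-\delta z},\qquad z=x+iy,\qquad
 k=k(y)=1+\dist\bigl(y,\tfrac{\pi}{2\delta}\mathbb Z\bigr).
\]
Then $\lambda(z)=1+\kappa^2+2\kappa\cosh(2\delta z)$, and $k$ measures the
distance from the two spectral edges. \emph{The strip} means any fixed region
$x_0\le x\le1/x_0$ with $0<x_0\le1/4$. Since $x_0$ is arbitrary, Cauchy
estimates are always available. On the strip,
$|\lambda'(z)|\asymp\delta^2k$. If $k\ge2$, then also
$|\Im w|\asymp\delta k$ and $|\Im\lambda|\asymp\delta^2k$.

\subsection{Estimates for the splitting matrix}

Set
\[
 g=\frac1M\tr R,\qquad G=\frac{w}{\kappa(1+\kappa w)},\qquad h=g-G.
\]
The function $G$ is the Marchenko--Pastur transform, and
$\lambda G=1+w/\kappa$. We use the following known fact
\cite{soshnikov,fs}.
\begin{itemize}
\item[(E)] At either edge $(1\pm\kappa)^2$, any fixed number of extreme
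$\mu_j$, centered at the edge and multiplied by $m^{2/3}$, converge jointly in
law to finite, almost surely distinct limits.
\end{itemize}

\begin{prop}[Resolvent bounds]\label{prop:local}
If $|w|\to1$ and $|\Im w|\ge c_0(1-|w|)>0$, then
\begin{equation}\label{eq:local}
 \E|h|^2\le C(m|\Im\lambda|)^{-2}.
\end{equation}
Whp, uniformly on the strip,
\begin{equation}\label{eq:goodY}
 \frac1M\sum_j\frac1{|\lambda-\mu_j|^2}\le\frac C\delta,\qquad
 |h|=o(\delta),\qquad
 |h|\le\delta T^{-10}\ \text{ if }k\ge\tfrac12T^{20}.
\end{equation}
\end{prop}

\begin{proof}
We adapt the loop-equation method of \cite{bmp}. Let
\[
 Q(g)=\kappa^2\lambda g^2+(1-\kappa^2-\lambda)g+1
     =\kappa^2\lambda(g-G)(g-G^\sharp),\qquad
 G^\sharp=\frac1{\kappa(w+\kappa)}.
\]
Write $\omega=|\Im w|$ and $\eta=|\Im\lambda|$. The imaginary parts of $g$ and
$G^\sharp$ have opposite signs. Also $|\Im G^\sharp|\asymp\omega$ and
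$|G-G^\sharp|\le C\omega$. Therefore
\begin{equation}\label{eq:stability}
 |Q(g)|\asymp|h|(|h|+\omega),\qquad
 |Q'(g)|+|\Im(\lambda g)|\le C(|h|+\omega).
\end{equation}
The eigenvalue density is proportional to
$\prod_{i<j}|\mu_i-\mu_j|\prod_j\mu_j^{(N-M-1)/2}e^{-N\mu_j/2}$.
Integration by parts along the vector field $\mu_j/(\lambda-\mu_j)$ gives
\[
 \E\Bigl[f\Bigl(Q(g)-\frac{\partial_\lambda(\lambda g)}N\Bigr)\Bigr]
 =-\frac2{MN}\E\sum_j\frac{\mu_j}{\lambda-\mu_j}\,\partial_{\mu_j}f.
\]
Take $f=\overline{Q(g)}$ and use
$M^{-1}\sum_j\mu_j|\lambda-\mu_j|^{-2}=|\Im(\lambda g)|/\eta$. This yields
\[
 \E|Q|^2\le\frac C{m\eta}\E\bigl[|Q|(|h|+\omega)\bigr]
          +\frac C{(m\eta)^2}\E(|h|+\omega)^2.
\]
Absorb the first term by Young's inequality. Then \eqref{eq:stability} and
Jensen's inequality give
$\E|h|^2(\E|h|^2+\omega^2)\le C(m\eta)^{-2}(\E|h|^2+\omega^2)$, which is
\eqref{eq:local}.

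On the strip, \eqref{eq:local} reads $\E|h|^2\le C\delta^2/(Tk)^2$ for
$k\ge2$. Apply the submean inequality and sum over the unit boxes of one
period. For $k_0\ge3$ this gives
\[
 \E\sup_{k\ge k_0}|h|^2\le\frac{C\delta^2}{T^2k_0}.
\]
The last bound in \eqref{eq:goodY} follows, and so does the second for
$k\ge3$. The first follows for $k\ge3$ because its left side is
$|\Im g|/\eta$.

If $k\le4$, then (E) and $\delta^2\gg m^{-2/3}$ give
$|\lambda-\mu_j|\ge c_0\delta^2$ whp. For a neighboring point $\lambda_0$ with
$k=3$ we thus have $|\lambda_0-\mu_j|\le C|\lambda-\mu_j|$. This extends the
first bound and shows that $|dh/dz|\le C\delta$. Hence $h/\delta$ is bounded
and holomorphic on the boxes $k<4$, and it tends to zero where $k>3$. Vitali's
theorem extends the second bound.
\end{proof}

\subsection{The Gaussian matrix function}

In the rest of this section and in Sections~\ref{sec:saddles}
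and~\ref{sec:radius}, we condition on a matrix $Y$ satisfying
\eqref{eq:goodY} whose $\mu_j$ lie within $o(\delta^2)$ of
$[(1-\kappa)^2,(1+\kappa)^2]$. All estimates are uniform in such $Y$. Define
\[
 \cI=\{y\in(0,\pi/\delta):k(y)>T^{20}\},\qquad
 \chi=\Bigl(\frac{1-\kappa}{1+\kappa}\Bigr)^2.
\]
The number $\chi$ is bounded away from one. A point of the strip is
\emph{near $\cI$} if $\dist(y,\cI)\le2$. For index pairs $(i,j)$ and
$(i',j')$, put
$\mathsf t=\frac12(\mathbf 1_{i=i',j=j'}+\mathbf 1_{i=j',j=i'})$.

\begin{prop}[Gaussian approximation]\label{prop:gauss}
On an enlarged probability space there is a centered Gaussian holomorphic
function $\Psi$, with complex symmetric $p\times p$ values, such that near
$\cI$
\begin{equation}\label{eq:cov}
\begin{aligned}
 \E\,\Psi_{ij}(z)\overline{\Psi_{i'j'}(z')}
   &=\frac8T\,\frac{\mathsf t}{z+\bar z'}+O(T^{-10}),\\
 \E\,\Psi_{ij}(z)\Psi_{i'j'}(z')
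   &=\frac8T\,\frac{\chi\,\mathsf t}{z+z'-i\pi/\delta}+O(T^{-10}).
\end{aligned}
\end{equation}
Whp there is also a holomorphic $p\times p$ function $\Xi$ on the strip, with
period $2\pi i/\delta$ and $\Xi(\bar z)=\overline{\Xi(z)}$, that has the
following properties.
\begin{enumerate}
\item[(i)] For $0<|s|\le\sB$, we have $\lambda(z)\in\spec\widehat A(s)$ if and
only if
\[
 \boxed{s=\sB e^{-\delta F}\quad\text{for some }
 F\in\spec\bigl(z'I+\Xi(z')\bigr),\quad z'\in\{z,z+i\pi/\delta\}.}
\]
\item[(ii)] We have $\|\Xi\|=o(1)$ where $k\le2T^{20}$, and
$\|\Xi-\Psi\|\le CT^{-10}$ near $\cI$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Size of $D$.}
We have $N^{-1}\tr R=\kappa^2g$ and
$N^{-1}\tr\widetilde R=w/(w+\kappa)+\kappa^2h$. It follows that
$\E D=O(|h|)$. The entries of $D-\E D$ are Gaussian polynomials of degree at
most two. By \eqref{eq:goodY}, their variances are at most
$C/(m\delta)\asymp\delta^2/T$. Hypercontractivity and the submean inequality
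give
\[
 \E\sup_{\text{unit box}}\|D-\E D\|^{2r}\le C_r(\delta^2/T)^r
\]
for each fixed $r$. One period contains $O(1/\delta)$ boxes, of which
$O(T^{20})$ meet $\{k\le2T^{20}\}$. Taking $r$ large, we obtain whp
\begin{equation}\label{eq:Dsize}
 \|D\|\le m^{-3/10}\ \text{ on the strip},\qquad
 \|D\|=o(\delta)\ \text{ if }k\le2T^{20}.
\end{equation}

\emph{Construction of $\Xi$.}
Let $J_0$ be $J$ with $\Theta$ replaced by $\diag(\theta_j)$. The real
symmetric matrix $J_0^{-1}$ has eigenvalues $\pm1$, each of multiplicity $p$.
Its other eigenvalues have modulus at most $1-c_0$. The eigenspace for $+1$
has the orthonormal frame $V$ with columns $(e_j+e_{n+j})/\sqrt2$, $j\le p$.

Let $\Pi$ be the Riesz projector of $K$ for its eigenvalues near $+1$. Then
$\Pi=VV^T+O(\|D\|+m^{-2/5})$. In the frame $\Pi V$, the restriction of $K$ is
\[
 K_1=I+(V^T\Pi V)^{-1}V^T(K-J_0^{-1})\Pi V=I+V^TDV+O(m^{-2/5}).
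\]
Define
\begin{equation}\label{eq:Xi}
 \Xi=\delta^{-1}\log K_1=\delta^{-1}V^TDV+O(m^{-1/15}).
\end{equation}
By Proposition~\ref{prop:exact}, $\lambda(z)$ is an eigenvalue exactly when
$\zeta\sB/s\in\spec K(z)$. Since $|\zeta\sB/s|\ge1-o(1)$, only the groups near
$\pm1$ can contribute. Conjugation by $\diag(I_n,-I_n)$ turns $K(z)$ into
$-K(z+i\pi/\delta)$. This proves (i), and \eqref{eq:Dsize} proves the first
part of (ii).

\emph{Coupling.}
In the singular bases of $Y$, the rows $\alpha_j^T$ of $\sqrt Na$ and
$\beta_j^T$ of $\sqrt Nb$ are independent standard Gaussian vectors. Let
$\omega_j$ list the entries of $\alpha_j\alpha_j^T-I$, $\beta_j\beta_j^T-I$
and $\alpha_j\beta_j^T$. Then, uniformly in $z$,
\begin{equation}\label{eq:sum}
 V^T(D-\E D)V=\frac1N\sum_{j\le M}C_j(z)\omega_j+O_P(m^{-1/2}).
\end{equation}
The remainder comes from $d$ and the kernel of $Y$. It is independent of the
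sum and has variance $O(1/m)$. Each coefficient of $C_j(z)$ is a bounded
function of $z$ times $(\lambda-\mu_j)^{-1}$ or
$\sqrt{\mu_j}(\lambda-\mu_j)^{-1}$. Its maximum and its total variation in $j$
are therefore at most $C/|\Im\lambda|$.

We now use the multidimensional Koml\'os--Major--Tusn\'ady theorem
\cite{zaitsev}. It couples i.i.d.\ centered vectors of fixed dimension, having
an exponential moment, with i.i.d.\ Gaussian vectors of the same covariance.
Under this coupling the first $M$ partial sums differ uniformly by
$O_P(\log M)$. Let $\delta\Psi$ be the sum in \eqref{eq:sum} with these
Gaussian vectors in place of the $\omega_j$. Summation by parts bounds the
change by $O_P(\log m/(m\delta^2k))=O_P(\delta/k)$. Together with
\eqref{eq:goodY} and \eqref{eq:Xi}, this completes (ii).

\emph{Covariance.}
Let primes denote values at $z'$, and put $u=\zeta\zeta'$. The entries of
$b^TRb$ and $b^TR'b$ have bilinear covariance $2\mathsf tN^{-2}\tr(RR')$, and
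$\tr(RR')=-M(g-g')/(\lambda-\lambda')$. The other two blocks involve the
divided differences of $N^{-1}\tr\widetilde R$ and of $\lambda g$ in the same
way. We have
\[
 \lambda-\lambda'=-\kappa(w-w')(1-ww')/(ww'),\qquad |1-ww'|\ge c_0\delta.
\]
Cauchy's estimate gives $|h-h'|\le CT^{-10}|w-w'|$ near $\cI$ and its
conjugate. Replacing $g$ by $G$ thus changes the covariances by
$O(\delta^2T^{-10})$.

After this replacement, the three uncorrelated matrices $D_{11}/2$, $D_{22}/2$
and $(D_{12}+D_{21})/2$ have bilinear covariances $\mathsf t$ times
\[
 \frac1{2M}\frac{u^2}{1-u^2},\qquad
 \frac{\kappa^2}{2M}\frac{u^2}{1-u^2},\qquad
 \frac\kappa M\frac u{1-u^2}.
\]
Their sum is $\epsilon^2\{u/(1-u)-\chi u/(1+u)\}$. Since
$\epsilon^2=8\delta^3/T$,
\[
 \E\,\Psi_{ij}(z)\Psi_{i'j'}(z')=\frac{8\mathsf t}T
 \Bigl[\frac\delta{e^{\delta(z+z')}-1}
      -\frac{\chi\delta}{e^{\delta(z+z')}+1}\Bigr]+O(T^{-10}).
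\]
Apply this at $z'$ and at $\bar z'$, using
$\Psi(\bar z')=\overline{\Psi(z')}$. In each case the sum of the two arguments
stays at distance at least $T^{20}$ from all poles except the one displayed in
\eqref{eq:cov}. This proves \eqref{eq:cov}.
\end{proof}

\section{High saddles of the Gaussian function}\label{sec:saddles}

By Proposition~\ref{prop:gauss}(i), critical values of an eigenvalue of
$zI+\Xi(z)$ give collisions, and a larger real part gives a smaller $|s|$.
Many collisions are internal to the null cluster and do not limit the series.
This section isolates and counts a special family of critical points.
Section~\ref{sec:radius} shows that this family determines $\rho$.

\subsection{Shape and separation of the peaks}

For $y\in\cI$ and a real unit vector $v\in\R^p$, define
\[
 U(y,v)=\Re\,v^T\Psi(1+iy)v,\qquad
 \Psi_{y,v}(z)=\frac{4vv^T}{1+z-iy}.
\]
Let $\mathbb D_y(r)$ be the closed disk with center $1+iy$ and radius $r$. Put
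\[
 \sep(y,y')=\min\{|y-y'|,\ |y+y'-\pi/\delta|\}.
\]
Fix a $T^{-1}$-net of the pairs $(y,v)$ with at most $T^C$ points per unit
length in $y$. It has $e^{T+O(\log T)}$ points.

\begin{prop}[Peak shape and absence of clusters]\label{prop:peaks}
\leavevmode
\begin{enumerate}
\item[(i)] Whp, $\Psi$ and $\Psi'$ are bounded by $C$ on all disks
$\mathbb D_y(2/3)$ with $y\in\cI$. Moreover, whenever
$U(y,v)\ge2-T^{-1/2}$, we have $\|\Psi-\Psi_{y,v}\|\le T^{-1/5}$ on
$\mathbb D_y(2/3)$.
\item[(ii)] Fix $j\ge2$. Consider the $j$-tuples of net points whose ordinates
are pairwise at least $1/10$ apart and include a pair with
$\sep\le2T^{10}$. For some $\eta_j>0$, the expected number of such tuples with
$U\ge2-\eta_j$ at every point tends to zero.
\end{enumerate}
\end{prop}

\begin{proof}
Let $f$ be a centered Gaussian holomorphic function with variance $O(1/T)$ on
a disk. The submean inequality and Jensen's inequality show that, on any
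smaller concentric disk,
\begin{equation}\label{eq:suptail}
 \Pr\{\sup|f|>r\}\le Ce^{-c_0Tr^2}.
\end{equation}
A union bound gives the boundedness in (i). It then suffices to treat net
points, on a slightly larger disk.

The variance of $U$ is $2/T+O(T^{-10})$. Hence whp no net point has
$U>2+T^{-1/2}$, and
$\Pr\{U\ge2-2T^{-1/2}\}\le e^{-T+C\sqrt T}$. Regression on $U=U(y,v)$, using
\eqref{eq:cov}, gives
\[
 \Psi(z)=\tfrac12U\bigl(\Psi_{y,v}(z)+O(T^{-9})\bigr)+\Psi^\circ(z),
\]
where $\Psi^\circ$ is independent of $U$. By \eqref{eq:suptail}, the norm of
$\Psi^\circ$ exceeds $T^{-1/5}/2$ on the disk with probability at most
$Ce^{-c_0T^{3/5}}$. Since $T^{3/5}\gg\sqrt T$, a union bound proves (i).

The correlation of $U(y,v)$ and $U(y',v')$ is
\[
 (v^Tv')^2\Bigl[\frac4{4+(y-y')^2}
       +\frac{4\chi}{4+(y+y'-\pi/\delta)^2}\Bigr]+O(T^{-9}).
\]
At least one of the two fractions is $o(1)$, because
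$|2y-\pi/\delta|\ge T^{20}$. For $|y-y'|\ge1/10$, the correlation is therefore
at most some fixed $r_0\in(0,1)$.

Join two points of a tuple when $\sep\le2T^{10}$, and suppose there are $l<j$
connected components. The number of such tuples is at most $e^{lT}T^C$. Choose
one point from each component and a second point from one of them, say the
last. Denote the values of $U$ at these points by $U_1,\dots,U_l,U_l'$. Put
$l'=l-1+2/(1+r_0)>l$. The variable
\[
 U_1+\dots+U_{l-1}+\frac{U_l+U_l'}{1+r_0}
\]
has variance at most $2(l'+o(1))/T$. On the event in (ii) it is at least
$(2-\eta_j)l'$. That event thus has probability at most
$\exp\{-(1-\eta_j/2)^2l'T+o(T)\}$. Choose $\eta_j$ so that
$(1-\eta_j/2)^2l'>l$ for all $l<j$.
\end{proof}

\subsection{The Poisson limit}

Call $y\in\cI$ \emph{regular} if $\|\Psi-\Psi_{y,v}\|<T^{-1/6}$ on
$\mathbb D_y(1/2)$ for some real unit vector $v$. On that disk, the eigenvalue
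$\nu(z)$ of $\Psi(z)$ with largest modulus is simple, and the other
eigenvalues are $O(T^{-1/6})$. Thus
\begin{equation}\label{eq:profile}
 F(z):=z+\nu(z)=z+\frac4{1+z-iy}+O(T^{-1/6}).
\end{equation}
The explicit function on the right has one critical point in the disk. It lies
at $1+iy$, with value $3+iy$ and second derivative $1$. By Rouch\'e's theorem,
$F$ has exactly one critical point in $\mathbb D_y(2/5)$, and it lies within
$O(T^{-1/6})$ of the center.

A \emph{saddle} is a point $z=x+iy$ such that $y$ is regular, $|x-1|<1/10$,
and $F'(z)=0$. By the uniqueness just shown, distinct saddles have ordinates at
least $1/5$ apart. The \emph{height} and \emph{angle} of a saddle are
\[
 t=T(\Re F(z)-3),\qquad \varphi=\delta y.
\]

\begin{prop}[Poisson law of the saddles]\label{prop:poisson}
For every $t_0\in\R$, the pairs $(t,\varphi)$ with $t>t_0$ converge in law, as
a finite point process, to the Poisson process on
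$(t_0,\infty)\times(0,\pi)$ with intensity
\[
 \boxed{e^{-t}\,dt\,\frac{d\varphi}\pi.}
\]
\end{prop}

\begin{proof}
\emph{Counting formula.}
Consider the holomorphic function
\[
 \cF(z,v)=z+v^T\Psi(z)v,\qquad v\in\C^p,\quad v^Tv=1,
\]
with $v$ and $-v$ identified. Its critical points satisfy
\begin{equation}\label{eq:critical}
 \Psi(z)v=\nu v,\qquad v^T\Psi'(z)v=-1.
\end{equation}
Use the parameters
\[
 x=1+\xi,\qquad \nu=2-\xi+t/T+i\beta,\qquad v=\sqrt{1+|r|^2}\,v_0+ir,
\]
where $v_0$ is a real unit vector and $r\perp v_0$ is real. Saddles correspond
exactly to the solutions of \eqref{eq:critical} for which $y$ is regular and
$|\xi|,|\beta|,|r|,|t/T|<CT^{-1/6}$. In this range the volume element of the
quadric $v^Tv=1$ is $(1+o(1))\,dv_0\,dr$.

We use the weighted Kac--Rice formula \cite[Theorems 6.2--6.4]{aw}. For a
holomorphic Gaussian function with a nondegenerate gradient law, it gives the
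expected number of critical points satisfying an open condition $\Omega$ as
\[
 \int p_{\nabla\cF}(0)\,
 \E\bigl[|\det\nabla^2\cF|^2\mathbf 1_\Omega\mid\nabla\cF=0\bigr]\,d\mathrm{vol}.
\]
Here $p_{\nabla\cF}$ is the density of the complex gradient, and $\Omega$ will
force the Hessian to be invertible. We also condition on $v^T\Psi v=\nu$ and
integrate over $\nu$, with area element $T^{-1}dt\,d\beta$.

\emph{The density.}
At a single point, the second covariance in \eqref{eq:cov} is $O(T^{-10})$.
The exponent of the required density is $O(T)$, and its covariance matrix
multiplied by $T$ is uniformly nondegenerate. Discarding the $O(T^{-10})$
terms therefore changes the density by a factor $1+o(1)$.

Once they are discarded, $\Psi$ and $\Psi'+\Psi/(2x)$ are independent circular
Gaussian matrices. Their covariances are $4\mathsf t/(Tx)$ and
$\mathsf t/(Tx^3)$. The vector $\Psi v$ has covariance
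$\frac2{Tx}(\|v\|^2I+\bar vv^T)$. The density of
$(v^T\Psi v,\nabla_v\cF,\partial_z\cF)$ at $(\nu,0,0)$ is consequently
\[
 (1+o(1))\,\frac T{4\pi}\Bigl(\frac T{8\pi}\Bigr)^{p-1}\frac T\pi\,e^{-T\Phi},
\]
where
\[
 \Phi=\frac{x|\nu|^2}4\bigl(2-\|v\|^{-4}\bigr)
     +\frac{x^3}{\|v\|^4}\Bigl|1-\frac\nu{2x}\Bigr|^2.
\]
Since $\|v\|^2=1+2|r|^2$, Taylor expansion gives, uniformly in our range,
\begin{equation}\label{eq:laplace}
 T\Phi=T+(1+o(1))\,t
 +(1+o(1))\,T\bigl(\tfrac32\xi^2+\tfrac12\beta^2+4|r|^2\bigr).
\end{equation}

\emph{The Hessian and regularity.}
If $y$ is regular, the Hessian in orthonormal coordinates is
$\diag(1,-4I_{p-1})+o(1)$. Hence $|\det\nabla^2\cF|^2=16^{p-1}+o(1)$. This
bounds the conditional expectation from above throughout the range.

At $\xi=\beta=t=0$ and $r=0$, the conditional mean of $\Psi$ on
$\mathbb D_y(2/3)$ is $\Psi_{y,v_0}+O(T^{-9})$. Indeed, the condition
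$v_0^T\Psi v_0=2$ gives this mean, and the other conditions set to zero
variables that are uncorrelated with $v_0^T\Psi v_0$ up to the discarded
terms. When $|\xi|,|\beta|,|r|,|t/T|\le T^{-1/3}$, the mean changes by
$O(T^{-1/3})$. The conditional variance is $O(1/T)$. By \eqref{eq:suptail},
$y$ is then regular with conditional probability $1-o(1)$. By
\eqref{eq:laplace}, this smaller range carries all but $o(1)$ of the integral
over $t>t_0$.

\emph{The intensity.}
The unit sphere modulo sign has volume $\pi^{p/2}/\Gamma(p/2)$. Integration
over $\xi,\beta,r,v_0$ shows that the expected number of saddles is asymptotic
to the integral of $e^{-t}dt\,dy$ times
\[
 \frac T{4\pi^2}\Bigl(\frac{2T}\pi\Bigr)^{p-1}e^{-T}\cdot
 \frac{2\pi}{\sqrt3\,T}\Bigl(\frac\pi{4T}\Bigr)^{\frac{p-1}2}
 \frac{\pi^{p/2}}{\Gamma(p/2)}
 =\frac{\sqrt{\pi/3}\;T^{\frac{p-1}2}e^{-T}}{2\pi\,\Gamma(p/2)}.
\]
By \eqref{eq:constants} and $2\delta=T^{1/3}e^{-L}$, the right side is
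$(1+o(1))\delta/\pi$. Since $\delta|\cI|\to\pi$, this is the claimed
intensity.

\emph{Higher moments.}
Fix $j\ge2$ and count ordered $j$-tuples of distinct saddles. Suppose first
that all pairs have $\sep>T^{10}$. By \eqref{eq:cov}, all covariances between
their disks are $O(T^{-10})$. The joint density then factors up to $1+o(1)$,
and each conditional mean changes by $O(T^{-9})$. The preceding calculation
applies to each factor, so these tuples contribute the product intensity.

Now suppose that some pair has $\sep\le T^{10}$. By regularity, each saddle has
a net point with ordinate within $T^{-1}$ of its own and with $U\ge2-o(1)$.
Distinct saddles give net ordinates at least $1/10$ apart. By
Proposition~\ref{prop:peaks}(ii), these tuples contribute $o(1)$.

For any finite union of rectangles in $(t_0,\infty)\times(0,\pi)$, bounded or
not, all factorial moments of the count therefore converge to their Poisson
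values. This proves the proposition.
\end{proof}

\section{Convergence radius and the dominant exceptional point}
\label{sec:radius}

\begin{theorem}[Gumbel law for the radius]\label{thm:main}
Whp there is an exceptional point $s_\star=\rho e^{-i\varphi_\star}$, with
$0<\varphi_\star<\pi$, at which one null eigenvalue meets one signal
eigenvalue. Whp $\rho_{\mathrm{gen}}=\rho$. With the constants in
\eqref{eq:constants},
\begin{equation}\label{eq:main}
 \boxed{\Bigl(\frac8{27\epsilon^2}\log^3\frac\sB\rho-T,\ \varphi_\star\Bigr)
 \Longrightarrow(\mathcal G,\mathcal U).}
\end{equation}
Here $\Pr\{\mathcal G\le t\}=\exp(-e^{-t})$, the variable $\mathcal U$ is
uniform on $(0,\pi)$, and the two are independent. In particular,
\begin{equation}\label{eq:deficit}
 \boxed{1-\frac\rho\sB=(1+o_P(1))
 \Bigl(\frac{9(1+\sqrt c)^2}{32}\,\frac{\log m}m\Bigr)^{1/3}.}
\end{equation}
\end{theorem}

\begin{proof}
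We construct a contour that no eigenvalue reaches for $|s|<|s_\star|$. We then
show that two eigenvalues pinch it at $s_\star$. All statements below hold
whp.

Replacing $\Psi$ by $\Xi$ moves each saddle and its critical value by
$O(T^{-10})$, and \eqref{eq:profile} remains valid. From now on $F$ and the
saddles $z_j=x_j+iy_j$ refer to $\Xi$. By Proposition~\ref{prop:poisson} there
is a unique highest saddle $z_\star$. Its height $t_\star$ and its angle
converge jointly to $(\mathcal G,\mathcal U)$. Set
\[
 s_\star=\sB e^{-\delta F(z_\star)},\qquad
 \alpha(z)=\max\Re\spec\bigl(zI+\Xi(z)\bigr).
\]

\emph{The contour.}
Start with the line $\Re z=1$. For each saddle, replace the part
$|y-y_j|\le1/20$ by the vertical segment through $z_j$, joined to the line by
two horizontal segments of length $o(1)$. Repeat these detours under
conjugation and under translation by multiples of $i\pi/\delta$. Call the
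resulting curve $\gamma$. We claim that
\begin{equation}\label{eq:barrier}
 \alpha(z)\le\Re F(z_\star)=3+t_\star/T\qquad(z\in\gamma),
\end{equation}
with equality only at $z_\star$ and $\bar z_\star$ modulo $2\pi i/\delta$.

By symmetry it suffices to consider $0\le y\le\pi/\delta$. The Hermitian part
of a complex symmetric matrix is its real part. Hence, near $\cI$,
\begin{equation}\label{eq:abscissa}
 \alpha(z)\le x+\lambda_{\max}(\Re\Psi(z))+CT^{-10}.
\end{equation}
There are four cases.
\begin{enumerate}
\item On the vertical segment through $z_j$, \eqref{eq:profile} gives
$\alpha=\Re F$ and $\Re F''\ge1/2$. Since $F'(z_j)=0$, we get
$\alpha\le\Re F(z_j)-(y-y_j)^2/4$. On the horizontal segments it follows that
$\alpha\le3-c_0$.

\item The other detours lie at the ordinates $\pi/\delta-y_j$. Apply
Proposition~\ref{prop:peaks}(ii) to pairs. Within distance one of such an
ordinate it gives $U\le2-\eta_2/2$. No saddle lies there, so all detours are
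disjoint. By \eqref{eq:abscissa} and the bound on $\Psi'$, we have
$\alpha\le3-c_0$ on these detours.

\item Where $k\le2T^{20}$, Proposition~\ref{prop:gauss}(ii) gives
$\alpha=1+o(1)$.

\item At every remaining point, $\max_vU(y,v)<2-T^{-1/2}$. Otherwise
Proposition~\ref{prop:peaks}(i) and Rouch\'e's theorem would give a critical
point within $O(T^{-1/5})$ of $1+iy$. Its ordinate would be regular, so $y$
would belong to a detour. Thus \eqref{eq:abscissa} gives
$\alpha\le3-T^{-1/2}/2$.
\end{enumerate}
Since $t_\star=O_P(1)$, these cases prove the claim.

\emph{Lower bound.}
The curve $\gamma$ has period $i\pi/\delta$, so $\lambda(\gamma)$ is a Jordan
contour surrounding all the $\mu_j$. By \eqref{eq:barrier} and
Proposition~\ref{prop:gauss}(i), it avoids $\spec\widehat A(s)$ for
$0<|s|<|s_\star|$. Proposition~\ref{prop:exact} gives
\begin{equation}\label{eq:riesz}
 P_M(s)=\frac1{2\pi i}\oint_{\lambda(\gamma)}
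        (\lambda-\widehat A(s))^{-1}d\lambda,\qquad
 \rho_{\mathrm{gen}}\ge\rho\ge|s_\star|.
\end{equation}

\emph{Upper bound.}
The number $s_\star$ is not real, because the ordinate of $z_\star$ is near
$\cI$. The equality case of \eqref{eq:barrier} then shows that
$\lambda(z_\star)$ is the only eigenvalue of $\widehat A(s_\star)$ on the
contour.

Write $s=\sB e^{-\delta\ell}$. Near $z_\star$, the number
$\zeta e^{\delta F(z)}$ is a simple eigenvalue of $K(z)$. By regularity its
projector is $Vvv^TV^T+o(1)$ for a real unit vector $v$. Equations
\eqref{eq:schur} and \eqref{eq:pencil} give, near
$(z,\ell)=(z_\star,F(z_\star))$,
\[
 \tr\bigl(B(\lambda(z)-\widehat A(s))^{-1}\bigr)
 =\frac{f_1(z,\ell)}{F(z)-\ell}+f_2(z,\ell)
\]
with holomorphic $f_1$ and $f_2$. The function $f_1$ is a nonzero scalar times
$\frac12v^TB_0v+o(1)$, where $v$ is padded with zeros. It does not vanish,
because $B_0\ge\theta_1^2I$.

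Take $\ell=F(z_\star)+u$ and let $u\downarrow0$, with $m$ fixed. The equation
$F(z)=\ell$ has the two roots
\[
 z_\pm=z_\star\pm\sqrt{2u/F''(z_\star)}+O(u).
\]
Since $F''(z_\star)$ is close to one, they lie on opposite sides of the
vertical segment. They give one null eigenvalue and one signal eigenvalue,
which meet at $s_\star$.

In \eqref{eq:riesz}, indent the contour inward around $\lambda(z_\star)$. The
integral over the indented contour is holomorphic near $s_\star$. The residue
at $z_-$ contributes $f_1\lambda'(z_-)/F'(z_-)$ to $\tr(BP_M(s))$, and this
has modulus of order $u^{-1/2}$. The risk is therefore unbounded as
$s\to s_\star$. Hence $\rho_{\mathrm{gen}}=\rho=|s_\star|$.

\emph{The limit law.}
We have shown that $\log(\sB/\rho)=\delta(3+t_\star/T)$. Since
$8\delta^3=\epsilon^2T$,
\[
 \frac8{27\epsilon^2}\log^3\frac\sB\rho
 =T\Bigl(1+\frac{t_\star}{3T}\Bigr)^3=T+t_\star+o_P(1).
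\]
Also $\varphi_\star=\delta\,\Im F(z_\star)$ differs from the angle of
$z_\star$ by $o(\delta)$. This proves \eqref{eq:main}. Finally,
$1-\rho/\sB=(1+o_P(1))\,3\delta$, which is \eqref{eq:deficit}.
\end{proof}

The colliding eigenvalue of $\widehat A(s_\star)$ is
$1+c+2\sqrt c\cos2\varphi_\star+o_P(1)$. Its limit is thus the arcsine law on
the Marchenko--Pastur interval.

\section{Reduced nullity}

In the experiment of \cite{lcp}, each of the five retained nullities has a
different radius. In high dimension the dominant collision is far from both
edges, and moving the spectral boundary by a few branches does not affect it.

\begin{theorem}[Radii at the two extremes]\label{thm:reduced}
For every fixed $j\ge1$, we have $(1-\rho_j/\sB)_+=O_P(m^{-1/3})$, and
\[
 \boxed{\Pr\{\rho_{M-j}=\rho_M<\rho_j\}\longrightarrow1.}
\]
\end{theorem}

\begin{proof}
Consider either the $j$ smallest or the $j$ largest $\mu_i$. By (E), some
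circle encloses exactly these, lies within $O_P(m^{-2/3})$ of the edge, and
satisfies $\max_i|\lambda-\mu_i|^{-1}=O_P(m^{2/3})$ uniformly on it.

Let $w_0=\pm e^{-(1+i)m^{-1/3}}$, with the plus sign at the upper edge. Write
$\lambda_0,\zeta_0,\Delta_0,D_0$ for the values at $w_0$. By
\eqref{eq:local}, $h(w_0)=O_P(m^{-1/3})$. Hence
\[
 \frac1M\sum_i|\lambda_0-\mu_i|^{-2}
 =\frac{|\Im g(\lambda_0)|}{|\Im\lambda_0|}=O_P(m^{1/3}).
\]
The conditional mean and variance of $D_0$ then give $D_0=O_P(m^{-1/3})$.

On the circle, $|\lambda_0-\mu_i|\le O_P(1)|\lambda-\mu_i|$ for all $i$. The
resolvent identity bounds $\|S(\lambda,s)-S(\lambda_0,s)\|$ by
\[
 O_P(m^{-2/3})\Bigl(1+\frac1N\sum_{i\le M}
   \frac{|\alpha_i|^2+|\beta_i|^2}{|\lambda_0-\mu_i|^2}\Bigr)=O_P(m^{-1/3}).
\]
Therefore, uniformly on the circle and in $s$,
\[
 \Delta_0S(\lambda,s)\Delta_0=I-\frac{\zeta_0\sB}sJ+O_P(m^{-1/3}).
\]
All singular values of $\zeta_0J$ are at least $1-O(m^{-1/3})$. So $S$ is
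invertible on the circle for $0<|s|<r$, where $r=\sB(1-O_P(m^{-1/3}))$. By
Proposition~\ref{prop:exact}, the projector onto the chosen $j$ null branches
has Taylor radius at least $r$. By \eqref{eq:deficit}, $r>\rho_M$ whp.

At the lower edge this projector is $P_j$, which proves the statements about
$\rho_j$. At the upper edge it is $P_M-P_{M-j}$. Subtracting a series of
strictly larger radius does not change the radius of $P_M$, so
$\rho_{M-j}=\rho_M$.
\end{proof}

\section{Relation to the BBP transition and earlier work}

The usual norm condition guarantees convergence for
$|s|<s_n(Z)/(2\|\cE\|_2)$, where $s_n(Z)$ is the least positive singular value
\cite{kato,xia}. This bound tends to $\theta_1/(2+2\sqrt c)$, which is at most
one quarter of the true radius. The description of $\rho_q$ by boundary
collisions and the proposal to compare it with $\sB$ are due to \cite{lcp}.

For real noise levels, the critical BBP window has relative width $m^{-1/3}$
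\cite{bbp,bv}. The deficit \eqref{eq:deficit} is larger by a factor of order
$(\log m)^{1/3}$. The logarithm appears because a Taylor series must converge
in all complex directions at once, and about $1/\delta$ of these directions
are nearly independent.

The series consequently fails while the signal is still separated. Take
$\sigma=\sB e^{-\ell\delta}$ with fixed $0<\ell<3$. Whp the series diverges at
$\sigma$. Yet Proposition~\ref{prop:gauss} and Rouch\'e's theorem give $p$
eigenvalues of $\widehat A(\sigma)$ at
$(1+\kappa)^2+(4\kappa\ell^2+o(1))\delta^2$. Their distance from the edge is
much larger than the edge fluctuations $m^{-2/3}$.

The closest random-matrix results concern a Hermitian matrix with a purely
imaginary rank-one perturbation. Dubach and Erd\H{o}s \cite{de} use Rouch\'e's
theorem to isolate the outlier once the coupling exceeds its critical value by
$m^{-1/3+\varepsilon}$. For the GUE, Fyodorov, Khoruzhenko and Poplavskyi
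\cite{fkp} compute the mean eigenvalue density when the excess is
$\alpha m^{-1/3}$. At scaled height $u$ it contains the factor
$e^{-u(\alpha-u/2)^2}$. The barrier in this exponent has height
$8\alpha^3/27$, and the same barrier produces the factor $8/27$ in
\eqref{eq:main}. These works treat one direction of the coupling and do not
study exceptional points.

Distributions of level crossings in random pencils are studied in \cite{gsz},
and Gaussian analytic functions describe non-Hermitian outliers in \cite{bc}.
Our treatment of peaks follows the classical theory of high Gaussian maxima
\cite{llr,aw}.

The deficit is substantial at practical sizes. For $n=1$, $m=1000$ and
$\tau=4000$, the limiting median in \eqref{eq:main} corresponds to
$\rho\approx0.86\,\sB$. The example in \cite{lcp} has $n=1$, $m=6$,
$\tau=100$, radius $1.244$ and plug-in threshold $2.103$. These values make
the first statistic in \eqref{eq:main} about $0.21$, while the Gumbel median is
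$0.37$. At so small a size this comparison is only an illustration.

\begin{observation}[Scope of the limit law]
The proofs require Gaussian noise, fixed signal rank and $0<c<1$. They give no
rate of convergence in \eqref{eq:main}. They also do not cover $\rho_q$ when
both $q$ and $M-q$ grow.
\end{observation}

\section{Conclusion}

The convergence radius of the null-space series is an extreme-value statistic.
It is set by the highest saddle of an asymptotically Gaussian matrix function.
It lies below the BBP threshold by a relative amount of order
$(\log m/m)^{1/3}$, and its fluctuations are Gumbel. The signal enters this
law only through the strength and multiplicity of its weakest spike. The
generalization risk inherits the same singularity, and discarding a fixed
number of null directions does not remove it.

\end{document}
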